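# SELECTION CRITERIA WITH OPTIMAL UNDERSMOOTHING EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $C_p$ criterion does nearly as well as the best fixed smoother, whatever the regression function, but now and then it returns a fit that is far too wiggly. This paper asks how rare such fits can be made by any criterion that keeps a risk guarantee. We assume normal errors of known variance and an ordered family of linear smoothers satisfying a trace condition, as nested regressions and equally spaced smoothing splines do. Given a continuous nondecreasing tolerance $\rho$ for excess risk, consider the smoothest fit whose $C_p$ value does not exceed the minimum of $C_p+\rho$. This rule meets the tolerance up to a square-root term. Among all criteria that do so, it has the smallest probability of substantial undersmoothing, to exponential order, at every regression function simultaneously. The bounds hold in finite samples. "Substantial" means a gap, in risk plus tolerance, of at least a constant times $N^{2/3}$ when the risks are of order $N$. Zero tolerance gives $C_p$ itself. For an idealized cubic spline and a linear regression function, the usual remedy of inflating the penalty has a strictly suboptimal exponent. An example shows that no uniformly best criterion need exist for oversmoothing.

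*Key words and phrases.* $C_p$, GML, exponential tilting, large deviations, oracle inequality, choice of smoothing parameter.

## 1. Introduction.

A statistician choosing a smoothing parameter wants two things. The choice should be nearly as good as the best fixed one, no matter what the true curve is. It should also be unlikely to produce a fit full of spurious wiggles.

The two standard methods deliver one of these each. Mallows' (1973) $C_p$ has the risk guarantee [Li (1986), Kneip (1994)], but its selected degrees of freedom have a long upper tail. In the sampling experiment of Efron (2001) they reached 25.1 when the right answer was 5. Generalized maximum likelihood (GML) is much steadier, but it can be seriously biased for a fixed curve [Wahba (1985), Kou (2004)]. Efron traced the eccentricity of $C_p$ to the geometry of its level surfaces. This suggests that a better designed criterion might have both virtues.

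We show that, at the level of exponential rates, it cannot, and we determine the whole trade-off. The setting is normal errors of known variance and an ordered family of smoothers, indexed by degrees of freedom $t$ and satisfying the trace condition (5.1). Write $R(t)$ for the risk of a fixed smoother. Suppose we require the risk of our data-based choice to be at most $\min_t\{R(t)+\rho(t)\}$ for every curve, apart from a square-root term. The tolerance $\rho$ is ours to specify. One rule that meets the requirement is

$$
\hat t_\rho=\text{the smallest }u\text{ with }\ C_p(u)\le\min_t\{C_p(t)+\rho(t)\}. \tag{1.1}
$$

Let $\tilde t$ be any other criterion that meets it. Our main result implies that, at every curve and for every small $\eta>0$,

$$
P\{\hat t_\rho>t_0\}\le N^{K}\big[P\{\tilde t>s\}+e^{-N}\big]^{1-\eta}. \tag{1.2}
$$

Here $s\le t_0$, $N$ is an upper bound for $R(s)$, and we need $R(t)+\rho(t)$ to exceed $R(s)$ by a sufficiently large multiple of $N^{2/3}$ for all $t>t_0$, with $N$ large. The constant $K$ depends on $\eta$ and on the constants in these assumptions, but not on the curve or the sample size.

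The competitor in (1.2) may use the data in any way at all. It may even have been designed by someone who knew the true curve. Taking $\rho=0$ shows that *no criterion with the risk guarantee of $C_p$ has an exponentially smaller chance of substantial undersmoothing, at any curve.*

Table 1 illustrates the theory. Its last line concerns the popular practice of multiplying the degrees of freedom by 1.4.

TABLE 1
*Exponent $J$ in $P\{\text{selected df}>x\}\approx e^{-Jx}$; idealized cubic spline, linear true curve (Section 6)*

| Criterion | Exponent |
|---|---|
| GML | at least 0.80 |
| $C_p$ | at most 0.20 |
| Any criterion with tolerance $\rho=0$ | at most that of $C_p$ |
| Rule (1.1) with $\rho(t)=0.8t$ | at least 1.18 times that of the minimizer of $C_p(t)+0.8t$ |

Many remedies for the undersmoothing of $C_p$ and generalized cross-validation have been proposed; see Hurvich, Simonoff and Tsai (1998), Kou and Efron (2002), Kim and Gu (2004) and Lukas (2006). Wahba and Wang (1995) study the chance of extreme undersmoothing. These papers examine particular criteria or parametric classes of them. Yang (2005) proves a result for all criteria, that model selection consistency is incompatible with minimax-rate estimation.

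The form of (1.1) is not new. It resembles the one-standard-error rule of Breiman, Friedman, Olshen and Stone (1984) and the method of Lepskii (1990). The contribution here is its optimality. Our lower bound uses the change-of-measure idea of Bahadur (1960), and our upper bound uses the information projection onto a convex set [Csiszár (1984)]. Kester and Kallenberg (1986) show that such bounds match for parametric estimation in exponentially convex families. Regression models with known error variance are not closed under the relevant exponential tilts. They are closed under tilts in one direction, once random curves are allowed, and this is the direction of undersmoothing.

Section 2 reviews ordered smoothers, and Section 3 establishes the risk guarantee for (1.1). Section 4 develops the tilting argument, leading to the main theorem in Section 5. Section 6 derives Table 1. Section 7 shows that oversmoothing behaves differently. Some technical points are deferred to Section 8, which closes with a summary.

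## 2. Ordered smoothers.

We observe $\mathbf y\sim N_n(\mathbf f,\sigma^2I)$, with $\sigma^2$ known, and consider smoothers $U\,\mathrm{diag}(a)\,U'\mathbf y$ for a fixed orthogonal matrix $U$. As in Efron (2001), set $z=U'\mathbf y/\sigma$ and $g=U'\mathbf f/\sigma$, so that

$$
z=g+\xi,\qquad \xi\sim N(0,I),\qquad w_i=z_i^2,\qquad \mu_i=E_gw_i=1+g_i^2 .
$$

The family is *ordered* if its shrinkage vectors $a$ form a closed subset of $[0,1]^n$ in which any two are comparable coordinatewise [Kneip (1994)]. A member is then determined by its degrees of freedom $t=\sum_ia_i$, which we use as the index. Thus $t$ ranges over a compact set $T$, and $a_{ti}$ is continuous and nondecreasing in $t$. Nested regressions are ordered, as are the splinelike smoothers

$$
a_i=1/(1+\lambda k_i),\qquad 0\le\lambda\le\infty . \tag{2.1}
$$

Let $b_{ti}=1-a_{ti}$ and $V(t)=\sum a_{ti}^2$. The loss, the risk and the $C_p$ statistic are

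$$
L(t)=\sum(a_{ti}z_i-g_i)^2,\qquad R(t)=\sum b_{ti}^2g_i^2+V(t),\qquad C_p(t)=\sum b_{ti}^2w_i+2t-n . \tag{2.2}
$$

Both $L(t)$ and $C_p(t)$ have expectation $R(t)$. A *criterion* is any measurable, possibly randomized, choice $\tilde t(z)\in T$.

We need a version of Kneip's uniform approximation that allows $g$ to be random. Its proof is in Remark A.

**LEMMA 1.** *Let the $g_i$ be independent normal variables, independent of $\xi$, with variances in $[0,S]$, where $S\ge1$. Put $\bar R(t)=ER(t)$. For $0<\varepsilon\le1$, each of the processes*

$$
X(t)=L(t)-\bar R(t),\qquad X(t)=C_p(t)-L(t)-(\|\xi\|^2-n)
$$

*satisfies $E\sup_t\{|X(t)|-\varepsilon\bar R(t)\}\le K_0S/\varepsilon$, where $K_0$ is an absolute constant.*

In particular $(1-\varepsilon)E\bar R(\tilde t)\le EL(\tilde t)+K_0S/\varepsilon$ for every criterion. The choice $\varepsilon=\frac12\{S/(S+EL(\tilde t))\}^{1/2}$ gives

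$$
E\bar R(\tilde t)\le EL(\tilde t)+(1+4K_0)\{S(S+EL(\tilde t))\}^{1/2}. \tag{2.3}
$$

## 3. Tolerance and acceptable fits.

A *tolerance* is a continuous nondecreasing function $\rho:T\to[0,\infty)$. It sets the benchmark

$$
R^*_\rho(g)=\min_t\{R(t)+\rho(t)\}.
$$

For example, $\rho(t)=\gamma t$ allows $\gamma$ extra units of risk for each degree of freedom of the smoother with which we are compared. A *slack* is a concave nondecreasing function $r$ on $[0,\infty)$ with $r(x)\ge\sqrt x$. We say that $\tilde t$ *honors $\rho$ with slack $r$* if

$$
E_gL(\tilde t)\le R^*_\rho(g)+r\big(R^*_\rho(g)\big)\qquad\text{for all }g\in\mathbb R^n . \tag{3.1}
$$

With $\rho=0$ and $r(x)=o(x)$, this is the uniform form of asymptotic optimality.

Call $u\in T$ *acceptable* if $C_p(u)\le\min_t\{C_p(t)+\rho(t)\}$. Rule (1.1) picks the smoothest acceptable fit, and $\hat t_0$ is the ordinary $C_p$ choice. A minimizer $\hat t_{\rm pen}$ of the penalized statistic $C_p+\rho$ is also acceptable.

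**THEOREM 1.** *In any ordered family, a criterion that always picks an acceptable fit honors $\rho$ with slack $r(x)=(1+10K_0)\sqrt{1+x}$.*

PROOF. Comparison with the fixed minimizer of $R+\rho$ gives $EC_p(\tilde t)\le R^*_\rho$. Lemma 1, with $g$ fixed and $S=1$, gives

$$
EL(\tilde t)\le R^*_\rho+\varepsilon ER(\tilde t)+K_0/\varepsilon,\qquad ER(\tilde t)\le2EL(\tilde t)+4K_0 .
$$

Substitute the second inequality into the first and take $\varepsilon=\frac14(1+R^*_\rho)^{-1/2}$. □

For $\rho=0$ this is Kneip's bound. The question is whether some other criterion satisfying (3.1), perhaps having nothing to do with $C_p$, is less prone to wiggly choices than $\hat t_\rho$.

## 4. Tilting and information.

Fix $g$. Differences of $C_p$ values are linear in $w$, so it is natural to multiply the density of $z$ by $e^{\tau'w}$ and renormalize. The cumulant generating function of $w-\mu$ is

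$$
\Lambda(\tau)=\sum\Big[-\tfrac12\log(1-2\tau_i)-\tau_i+\frac{2\tau_i^2g_i^2}{1-2\tau_i}\Big], \tag{4.1}
$$

with $\Lambda=\infty$ if some $\tau_i\ge\frac12$. Put $1+h_i=1/(1-2\tau_i)$. Under the tilted law the $z_i$ are independent $N((1+h_i)g_i,\,1+h_i)$.

*When $h\ge0$ this is again a regression model with error variance 1.* It is the marginal law of $z=g'+\xi$ for the random curve

$$
g'_i\sim N\big((1+h_i)g_i,\ h_i\big)\quad\text{independently}. \tag{4.2}
$$

No such representation exists if some $h_i$ is negative.

Under (4.2) we have $Eg_i'^2=g_i^2+e_i(h)$, and the average risk of smoother $t$ is $R(t;h)$, where

$$
e_i(h)=h_i+(2h_i+h_i^2)g_i^2,\qquad R(t;h)=R(t)+\sum b_{ti}^2e_i(h).
$$

The Kullback–Leibler divergence of the tilted law from $N(g,I)$ is

$$
I(h)=\tfrac12\sum\big[\psi(h_i)+h_i^2g_i^2\big],\qquad \psi(h)=h-\log(1+h).
$$

Direct calculation gives $\nabla\Lambda(\tau)=e(h)$ and $\tau'e(h)-\Lambda(\tau)=I(h)$. Since $\Lambda$ is convex,

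$$
I(h)=\max_{\tau}\{\tau'e(h)-\Lambda(\tau)\}. \tag{4.3}
$$

The formula $\psi(h)=h^2\int_0^1v(1+hv)^{-1}dv$ shows that, for $h\ge0$,

$$
\psi(h)\ge\frac{h^2}{2(1+h)},\qquad \psi(ch)\le c^2\psi(h)\quad(c\ge1). \tag{4.4}
$$

Now fix $s\in T$. For $t>s$ define

$$
\mathcal I(t)=\min\big\{I(h):\ h\ge0,\ \ R(t;h)+\rho(t)\le R(u;h)\text{ for all }u\le s\big\}. \tag{4.5}
$$

This is the information distance to the nearest model (4.2) in which $t$, even after being charged its tolerance, is as good as every fit with at most $s$ degrees of freedom.

**LEMMA 2.** *Suppose that $t>s$ and $R(t)+\rho(t)\ge R(s)+\delta$, with $\delta>0$.*

(a) *For $\theta\ge0$,*

$$
P_g\{C_p(t)+\rho(t)\le C_p(u)+\theta\ \text{ for all }u\le s\}\le\exp\{-(1-2\theta/\delta)\,\mathcal I(t)\}.
$$

(b) *The minimum in (4.5) is attained at an $h$ with $h_i/(1+h_i)\le8\,\mathcal I(t)\,a_{ti}/\delta$.*

(c) *If $R(s)\le N$ and $W=V(t)+\rho(t)\ge4N$, then $\mathcal I(t)\ge W/144$.*

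PROOF. For $u\le s$, put $d_{ui}=b_{ui}^2-b_{ti}^2$ and $c_u=R(t)+\rho(t)-R(u)$. The ordering gives

$$
0\le d_{si}\le d_{ui}\le2a_{ti},\qquad d_s\ne0 .
$$

The constraints in (4.5) say that $d_u'e(h)\ge c_u$. It is enough to impose them on the compact set $G=\{u\le s:R(u)\le R(s)\}$, since the others follow from the one at $s$. On $G$ we have $c_u\ge\delta$.

For a finite nonnegative measure $\alpha$ on $G$, of total mass $|\alpha|$, let

$$
\tau=\int d_u\,d\alpha(u),\qquad \Phi(\alpha)=\int c_u\,d\alpha(u)-\Lambda(\tau).
$$

By (4.3), $I(h)\ge\Phi(\alpha)$ for every feasible $h$. The function $\Phi$ is weakly upper semicontinuous, and $\Phi(\alpha)>-\infty$ forces $|\alpha|\max_id_{si}<\frac12$. Hence $\Phi$ has a maximizer $\alpha$. Its $\tau$ lies in $[0,\frac12)^n$, so the corresponding $h$ is nonnegative.

Adding mass at a point $u$ cannot increase $\Phi$, so $d_u'e(h)\ge c_u$ and $h$ is feasible. Rescaling $\alpha$ cannot increase $\Phi$, so $\int c_u\,d\alpha=\tau'e(h)$. Therefore $\Phi(\alpha)=I(h)=\mathcal I(t)$. Using $\tau_i=h_i/\{2(1+h_i)\}$ and (4.4),

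$$
\delta|\alpha|\le\tau'e(h)\le\sum[\psi(h_i)+h_i^2g_i^2]=2\,\mathcal I(t). \tag{4.6}
$$

Part (b) follows, because $h_i/(1+h_i)=2\tau_i\le4|\alpha|a_{ti}$.

On the event in (a) we have $d_u'(w-\mu)\ge c_u-\theta$ for all $u\in G$. Integrate against $\alpha$ and apply Markov's inequality to $e^{\tau'(w-\mu)}$. The probability is at most $\exp\{-\Phi(\alpha)+\theta|\alpha|\}$, and (4.6) gives (a).

For (c), evaluate $\Phi$ at a point mass of size $1/36$ at $s$. For $0\le\tau_i\le\frac14$, (4.1) gives $\Lambda(\tau)\le2\sum\tau_i^2(1+2g_i^2)$. Also $\sum d_{si}^2\le4V(t)$, $\sum d_{si}^2g_i^2\le N$ and $c_s\ge W-N\ge W/2$. Hence $\mathcal I(t)\ge W/72-9W/36^2=W/144$. □

The case $\rho=\theta=0$ has a simple reading. If $C_p$ makes the mistaken choice $t$ with probability $p$, then there is a genuine regression model, within divergence $\log(1/p)$ of the truth, in which $t$ is as good as every $u\le s$. A criterion with a risk guarantee has to respect that model too. The next lemma transfers its behavior there back to the true curve.

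**LEMMA 3.** *Let $Q$ make the $z_i$ independent $N(g_i+\Delta_i,\,1+v_i)$, with $0\le v_i\le S$ and $S\ge1$. Let $D=\frac12\sum[\psi(v_i)+\Delta_i^2]$. For $0<\zeta\le1$ and every event $A$,*

$$
P_g(A)\ge Q(A)^{1+4S/\zeta}\,e^{-(1+\zeta)D}.
$$

PROOF. Under $Q$, the variable $Z=\log(dQ/dP_g)$ has the form

$$
Z=D+\sum\big[\tfrac12v_i(\epsilon_i^2-1)+(1+v_i)^{1/2}\Delta_i\epsilon_i\big],
$$

with independent standard normal $\epsilon_i$. Take $\beta=\zeta/(4S)$. The normal moment generating function and (4.4) give

$$
\log E_Qe^{\beta(Z-D)}\le\beta^2\sum\frac{v_i^2/4+(1+v_i)\Delta_i^2/2}{1-\beta v_i}\le4S\beta^2D=\beta\zeta D .
$$

Hölder's inequality, in the form $Q(A)^{1+\beta}\le P_g(A)^\beta E_Qe^{\beta Z}$, completes the proof. □

## 5. Optimality.

Let $N\ge2$ denote the scale of the risks under discussion. We assume that, for some $\kappa\ge1$,

$$
t\le\kappa\{N+V(t)\}\qquad\text{for all }t\in T . \tag{5.1}
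$$

Every ordered family satisfies this with $\kappa=1$ when $N\ge\max T$. Nested regressions and equally spaced smoothing splines satisfy it for all $N$, with $\kappa$ independent of $n$; see Remark B.

Consider a curve $g$, a member $s\in T$ and a threshold $t_0$, with $s\le t_0<\max T$, such that

$$
R(s)\le N,\qquad R(t)+\rho(t)\ge R(s)+\delta\quad\text{for all }t>t_0 . \tag{5.2}
$$

The gap $\delta\in(0,N]$ measures how unwarranted it is to go beyond $t_0$. If the risk is nondecreasing past $t_0\in T$ and $\rho(t_0)\ge\delta$, the second condition holds with $s=t_0$. For $\rho=0$ and a continuous family, $s$ must lie somewhat below $t_0$. Put

$$
\mathcal I=\inf_{t>t_0}\mathcal I(t).
$$

**THEOREM 2.** *For $\kappa\ge1$ and $0<\eta<\frac12$ there is a constant $K=K(\kappa,\eta)$ with the following property. Take any ordered family, tolerance $\rho$, slack $r$ and curve $g$ satisfying (5.1), (5.2) and*

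$$
\delta\ge K\,r(N^2/\delta). \tag{5.3}
$$

(a) *The smoothest acceptable fit satisfies*

$$
P_g\{\hat t_\rho>t_0\}\le KN\,e^{-(1-\eta)\mathcal I}+e^{-N}.
$$

(b) *If $\mathcal I\le N$, every criterion $\tilde t$ that honors $\rho$ with slack $r$ satisfies*

$$
P_g\{\tilde t>s\}\ge N^{-K}e^{-(1+\eta)\mathcal I}.
$$

For the square-root slack of Theorem 1, condition (5.3) asks that $\delta$ be at least a constant times $N^{2/3}$.

PROOF. The constants $K_1,K_2,K_3$ below depend only on $\kappa$ and $\eta$, and $K$ is chosen last. Since $r(x)\ge\sqrt x$ and $\delta\le N$, (5.3) implies

$$
\delta\ge K\sqrt N . \tag{5.4}
$$

(a) Suppose that $\hat t_\rho>t_0$, and let $t'$ minimize $C_p+\rho$. Then $C_p(t')+\rho(t')<C_p(u)$ for every $u\le t_0$, and so $t'>t_0$. Cover the possible values of $t'$ by the cells

$$
T_j=\{t>t_0:\ j\le2t+\rho(t)\le j+1\},\qquad j=0,1,2,\dots,
$$

and let $t_j$ be the largest member of a nonempty $T_j$. The sum $\sum b_{ti}^2w_i$ is nonincreasing in $t$. Thus $t'\in T_j$ implies $C_p(t_j)+\rho(t_j)\le C_p(u)+1$ for all $u\le s$. By (5.4) we may assume $2/\delta\le\eta$, and Lemma 2(a) gives

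$$
P_g\{\hat t_\rho>t_0\}\le\sum_je^{-(1-\eta)\mathcal I(t_j)}.
$$

Write $W_j=V(t_j)+\rho(t_j)$. By (5.1), $j\le2\kappa(N+W_j)$. For $j\ge16\kappa N$ it follows that $W_j\ge j/(4\kappa)\ge4N$, so Lemma 2(c) gives $\mathcal I(t_j)\ge j/(576\kappa)$. For a suitable $K_1$, the terms with $j\ge K_1N$ therefore total at most $e^{-N}$. Each remaining term is at most $e^{-(1-\eta)\mathcal I}$.

(b) Choose $t>t_0$ with $\mathcal I(t)\le\mathcal I+1\le2N$, and take $h$ from Lemma 2(b). Lemma 2(c), (5.1) and the ordering give

$$
V(t)+\rho(t)\le288N,\qquad t\le289\kappa N,\qquad \sum b_{ti}^2g_i^2\le N . \tag{5.5}
$$

We construct a prior under which $\tilde t$ is obliged to exceed $s$ fairly often.

*Step 1: the prior.* Fix $\zeta\in(0,1)$ with $(1+\zeta)^4=1+\eta$. Fix $S\ge1$ such that $v\le(1+\zeta)\psi(v)$ for all $v>S$. Put $\bar h=(1+\zeta)h$. Then

$$
(1+\zeta)e(h)\le e(\bar h)\le4e(h),\qquad I(\bar h)\le(1+\zeta)^2\mathcal I(t). \tag{5.6}
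$$

Let the $g_i'$ be independent. If $\bar h_i\le S$, draw $g_i'$ from (4.2) with $\bar h_i$ in place of $h_i$. If $\bar h_i>S$, set $g_i'=\pm\{g_i^2+e_i(\bar h)\}^{1/2}$, with the sign of $g_i$ (either sign if $g_i=0$). All prior variances are at most $S$, and the average risk is $\bar R(u)=R(u;\bar h)$.

In the second case $|g_i'|\ge(1+\bar h_i)|g_i|$, whence

$$
(g_i'-g_i)^2\le\bar h_i+\bar h_i^2g_i^2\le(1+\zeta)[\psi(\bar h_i)+\bar h_i^2g_i^2].
$$

The marginal law $Q$ of $g'+\xi$ is therefore of the form in Lemma 3, with

$$
D\le(1+\zeta)^3\,\mathcal I(t). \tag{5.7}
$$

*Step 2: smooth fits violate the tolerance.* Put $M=\bar R(t)+\rho(t)$, and use the notation of Lemma 2. For $u\in G$, feasibility of $h$ and (5.6) give $\bar R(u)-M=d_u'e(\bar h)-c_u\ge\zeta c_u$. For the other $u\le s$ we have $\bar R(u)\ge\bar R(s)$. Thus

$$
\bar R(u)\ge M+\zeta\delta\qquad\text{for all }u\le s . \tag{5.8}
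$$

*Step 3: the size of $M$.* If $h_i\le1$, Lemma 2(b) gives $h_i\le16\,\mathcal I(t)a_{ti}/\delta$. If $h_i>1$, then $h_i\le4\psi(h_i)$. Also $2h_i+h_i^2\le1+2h_i^2$. Summing,

$$
\sum b_{ti}^2e_i(h)\le16\,\mathcal I(t)\,t/\delta+12\,\mathcal I(t)+N .
$$

Together with (5.5) and (5.6), this gives $M\le K_2N^2/\delta$ for some $K_2\ge1$.

*Step 4: using the guarantee.* The prior mean of $R^*_\rho(g')$ is at most $M$. Averaging (3.1) and applying Jensen's inequality gives $EL(\tilde t)\le M+r(M)$. Concavity gives $r(M)\le K_2r(N^2/\delta)$, and in particular $EL(\tilde t)\le2K_2N^2/\delta$ by (5.3). Now (2.3) and $r(x)\ge\sqrt x$ yield

$$
E\bar R(\tilde t)\le M+K_3\,r(N^2/\delta)\le M+\zeta\delta/2,
$$

provided $K\ge2K_3/\zeta$. By (5.8) and Markov's inequality,

$$
Q\{\tilde t>s\}\ge\frac{\zeta\delta}{2(M+\zeta\delta)}\ge\frac{\zeta\delta^2}{2(K_2+1)N^2}\ge\frac1N ,
$$

the last step following from (5.4) for large $K$. Lemma 3 and (5.7) give

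$$
P_g\{\tilde t>s\}\ge N^{-1-4S/\zeta}\,e^{-(1+\eta)(\mathcal I+1)} .
$$

This proves (b), since $N\ge2$. □

**COROLLARY.** *Under (5.1)–(5.3), every criterion $\tilde t$ that honors $\rho$ with slack $r$ satisfies*

$$
P_g\{\hat t_\rho>t_0\}\le N^{K'}\big[P_g\{\tilde t>s\}+e^{-N}\big]^{1-2\eta}, \tag{5.9}
$$

*with $K'=K'(\kappa,\eta)$. Consider any sequence of problems satisfying (5.1) and (5.2), with $\kappa$ fixed, $N\to\infty$ and $\delta/N$ bounded away from zero. If $\tilde t$ honors $\rho$ with a fixed slack $r(x)=o(x)$, then*

$$
\limsup\frac1N\log P_g\{\hat t_\rho>t_0\}\le\limsup\frac1N\log P_g\{\tilde t>s\}. \tag{5.10}
$$

PROOF. If $\mathcal I>N$, (5.9) follows from part (a). Otherwise combine (a) and (b), using $(1-\eta)/(1+\eta)\ge1-2\eta$. For (5.10), apply (5.9) with $AN$ in place of $N$, where $A\ge1$ is fixed. Condition (5.3) holds eventually, because $r(x)=o(x)$. Then let $A\to\infty$ and $\eta\to0$. □

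Notice that $\hat t_\rho$ does not depend on $g$, $s$, $t_0$ or $N$. One rule attains the optimal exponent for all curves and all thresholds covered by the corollary.

## 6. Cubic splines.

Take (2.1) with $k_i=i^4$, the usual idealization of a cubic smoothing spline with its two linear coordinates removed. Let $g=0$, corresponding to a linear true curve. For a criterion defined for every $n$, put

$$
J(\tilde t)=\liminf_{x\to\infty,\ n/x\to\infty}\ -\frac1x\log P_0\{\tilde t>x\}.
$$

The GML choice $\hat t_{\rm GML}$ minimizes $\sum(b_iw_i-\log b_i)$.

**THEOREM 3.** *In this setting let $\rho(t)=\gamma t$, with $\gamma\ge0$.*

(a) *We have $0<J(\hat t_\rho)<\infty$, and $J(\tilde t)\le J(\hat t_\rho)$ for every $\tilde t$ that honors $\rho$ with a fixed slack $r(x)=o(x)$.*

(b) *$J(\hat t_0)\le0.20$, while $J(\hat t_{\rm GML})\ge0.80$.*

(c) *For $\gamma>0$ we have $J(\hat t_\rho)\ge m^{1/4}J(\hat t_{\rm pen})>J(\hat t_{\rm pen})$, where $m>1$ solves*

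$$
(1+\gamma/2)(m^2-1)-2(1-1/m)=4\gamma . \tag{6.1}
$$

For $\gamma=0.8$, the $C_p$ analogue of Kim and Gu's factor 1.4, the solution is exactly $m=2$.

PROOF. Write $\lambda=v^{-4}$, $a(y)=1/(1+y^4)$, $b(y)=1-a(y)$ and $\omega=\int_0^\infty a=\pi/\sqrt8$. When $v$ is of order $x$, Riemann sums and beta integrals give

$$
t\sim\omega v,\qquad V(t)\sim\tfrac34t,\qquad \sum a_ib_i\sim\tfrac14t,\qquad \sum\log(1/b_i)\sim4t . \tag{6.2}
$$

*Optimality and positivity.* Apply (5.10) with $N=t_0=x$, $s=(1-\varepsilon)x$ and $\delta=\varepsilon x/2$, and let $\varepsilon\to0$. This gives $J(\tilde t)\le J(\hat t_\rho)$. Positivity follows from Theorem 2(a) and Lemma 2(c), with $s=0$, $t_0=x$ and $N=\delta=x/8$.

*Upper bounds.* Let $v=x/\omega$. Draw $g_i'\sim N(0,c)$ for $i\le2v$, and set the other coordinates to zero. The average risk at $\lambda=(qv)^{-4}$, divided by $v$, converges uniformly for bounded $q$ to

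$$
\varphi(q)=c\int_0^2b(y/q)^2dy+\tfrac34\omega q .
$$

The integral equals $qF(2/q)$, where $F(y)=\int_0^yb^2$ is convex, so $\varphi$ is convex. Since $\int_0^\infty ab^2=5\omega/32$ and $\int_2^\infty ab^2\le1/24$,

$$
\varphi'(1)\le\tfrac34\omega-8c\,(5\omega/32-1/24).
$$

This is negative for $c=0.8$. In that case the average risk of every fit with $t\le x$ exceeds the minimum by at least a fixed multiple of $x$. As in Step 4, Theorem 1 and (2.3) show that $Q\{\hat t_0>x\}$ is bounded away from zero. Lemma 3, with $\zeta\to0$, gives

$$
J(\hat t_0)\le\psi(0.8)/\omega<0.20 .
$$

For general $\gamma$, a large $c$ makes $\varphi(2)+2\gamma\omega<\min_{q\le1}\varphi(q)$. The same argument then gives $J(\hat t_\rho)<\infty$.

*GML.* Put $\ell(\lambda)=\sum\log(1/b_i)$. Comparison with $\lambda=\infty$ shows that $\sum a_iw_i\ge\ell(\lambda)$ at the GML choice. Decrease $\lambda$ until $\ell(\lambda)$ is an integer $j$. If $\hat t_{\rm GML}>x$, the resulting smoother has $x<t\le j$ and $\sum a_iw_i\ge j-1$. For $0<\beta<1$ we have $-\log(1-\beta a_i)\le-a_i\log(1-\beta)$. Markov's inequality therefore bounds the probability of this event by

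$$
\exp\{-\tfrac12[\beta(j-1)+t\log(1-\beta)]\}.
$$

For $j\le Ax$, use (6.2) and $\beta=\frac34$ to obtain the exponent $(3-\log4)/2>0.80$. For $j>Ax$, Remark B gives $j\ge t+V(t)/2\ge(1+c_1)t$ with a fixed $c_1>0$. A small $\beta$ then gives the bound $e^{-c_2j}$, with $c_2>0$ independent of $A$. Sum over $j$, taking $A$ large.

*Penalization.* Suppose that $x<\hat t_{\rm pen}\le m^{1/4}x$, and evaluate $\lambda$, $a_i$, $b_i$ and $H=\sum a_ib_i$ at $\hat t_{\rm pen}$. Stationarity of $C_p(t)+\gamma t$ gives $\sum a_ib_i^2w_i=(1+\gamma/2)H$.

Multiply $\lambda$ by $q\in(1,m)$. This changes $b_i$ to $b_i^+=qb_i/(a_i+qb_i)$, and

$$
(b_i^+)^2-b_i^2\le(q^2-1)a_ib_i^2,\qquad b_i^+-b_i\ge(1-1/q)a_ib_i .
$$

The first inequality holds because $q^2/\{q-(q-1)a\}^2$ is convex in $a\in[0,1]$. Consequently $C_p$ increases by at most

$$
H\,[(1+\gamma/2)(q^2-1)-2(1-1/q)] .
$$

By (6.1) and (6.2) this is less than $\gamma\hat t_{\rm pen}$ for large $x$. The new fit is thus acceptable, and $\hat t_\rho\le\{q^{-1/4}+o(1)\}\hat t_{\rm pen}$.

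Since always $\hat t_\rho\le\hat t_{\rm pen}$, the event $\hat t_\rho>x$ implies $\hat t_{\rm pen}>\{q^{1/4}-o(1)\}x$. Let $q\to m$. Finally, $\hat t_\rho\le\hat t_{\rm pen}\le\hat t_0$ shows that $J(\hat t_{\rm pen})$ is finite and positive, which gives the strict inequality. □

## 7. Oversmoothing.

One might suspect that Theorem 2 reflects a general optimality of unbiased risk estimates. It does not. Oversmoothing calls for negative tilts, which have no representation (4.2), and the conclusion fails even for two nested models.

**THEOREM 4.** *Let $T=\{0,n\}$, so that the two fits are $0$ and $z$, and let $\rho=0$.*

(a) *For each $g$ with $\|g\|^2=3n$, some criterion honors $\rho$ with slack $K\sqrt{1+x}$, $K$ absolute, and has $P_g\{\tilde t=0\}\le e^{-0.26n}$.*

(b) *Fix a slack $r(x)=o(x)$. For large $n$, every criterion honoring $\rho$ with slack $r$ has $P_g\{\tilde t=0\}\ge e^{-0.21n}$ at some $g$ with $\|g\|^2=3n$.*

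PROOF. (a) Choose $n$ if $C_p$ does so or if $z'g/\|g\|>\sqrt n$. The chance of choosing 0 at $g$ is at most $\exp\{-(\sqrt3-1)^2n/2\}\le e^{-0.26n}$.

At an arbitrary curve $g^\circ$, put $\Delta=(n-\|g^\circ\|^2)_+$, so that $R_0^*=n-\Delta$. The extra condition has probability at most $e^{-\Delta^2/(8n)}$. By Cauchy–Schwarz it adds at most $(\sqrt{2n}+\Delta)e^{-\Delta^2/(16n)}$ to the risk of $C_p$. This is always $O(\sqrt n)$, and it is $O(1)$ when $\Delta\ge n/2$. Theorem 1 now gives the stated slack.

(b) Take the prior $N(0,0.98I)$, with marginal $Q=N(0,1.98I)$. The average risks are $0.98n$ and $n$, so (3.1) and (2.3) imply $Q\{\tilde t=0\}\to1$.

Let $\bar P$ be the average of $P_g$ over the sphere $\|g\|^2=3n$. A fraction $(0.36)^{n/2}e^{o(n)}$ of this sphere has cosine at least 0.8 with a given $z$. On the shell $|\|z\|^2-1.98n|\le n^{2/3}$, whose $Q$-probability tends to 1, it follows that

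$$
-\frac2n\log\frac{d\bar P}{dQ}\le-\log0.36+4.98-1.6\sqrt{5.94}-1-\log1.98+o(1).
$$

The constant on the right is less than 0.4191. Hence $\bar P\{\tilde t=0\}\ge e^{-0.21n}$ for large $n$. □

Knowing the true curve thus helps in designing a valid criterion that avoids oversmoothing it. In the range covered by Theorem 2, the same knowledge gives no exponential advantage against undersmoothing.

## 8. Remarks, details and summary.

**A. Proof of Lemma 1.** The two processes are

$$
\sum a_{ti}^2(\xi_i^2-1)+\sum b_{ti}^2(g_i^2-Eg_i^2)-2\sum a_{ti}b_{ti}g_i\xi_i
$$

and

$$
-2\sum a_{ti}(\xi_i^2-1)+2\sum b_{ti}g_i\xi_i .
$$

It suffices to treat each of the five sums, say $Y(t)$, separately. Adjoin $a\equiv0$ and $a\equiv1$ to the family. For the sums involving $\xi_i^2-1$, put $F(t)=V(t)$. For the others, put $F(t)=\sum b_{ti}^2Eg_i^2$. In each case $F$ is monotone, $F\le\bar R$, and $Y$ and $F$ vanish together at one end of the family.

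For $0\le p\le q\le1$, each of $(q-p)^2$, $(q^2-p^2)^2$ and $\{q(1-q)-p(1-p)\}^2$ is at most $q^2-p^2$. Also $\mathrm{var}(g_i^2)\le4SEg_i^2$. Therefore

$$
E\{Y(t)-Y(u)\}^2\le4S|F(t)-F(u)| .
$$

A polynomial $X$ of degree at most 2 in normal variables has $EX^4\le81(EX^2)^2$ [Janson (1997), Theorem 5.10]. So the fourth moment of the increment is at most $\{36S|F(t)-F(u)|\}^2$.

Theorem 12.2 of Billingsley (1968) says that if $Y_0=0$ and $E(Y_j-Y_i)^4\le(u_{i+1}+\dots+u_j)^2$ for all $i<j$, with $u_l\ge0$, then $P\{\max|Y_j|\ge x\}\le c(\sum u_l)^2/x^4$ for an absolute constant $c$. By continuity of $Y$, it follows that

$$
P\Big\{\sup_{F(t)\le B}|Y(t)|>x\Big\}\le c'S^2B^2/x^4 .
$$

Apply this on the sets where $(2^k-1)x\le\varepsilon F<(2^{k+1}-1)x$, and sum over $k\ge0$. We get

$$
P\Big\{\sup_t(|Y(t)|-\varepsilon F(t))>x\Big\}\le c''S^2/(\varepsilon x)^2 .
$$

Integrating the smaller of this bound and 1 over $x>0$ gives a constant times $S/\varepsilon$. □

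**B. The trace condition.** For projections, $t=V(t)$. For (2.1), suppose that the $k_i$ are nondecreasing and that the positive ones satisfy $k_j/k_i\le c(j/i)^p$ for $i\ge j$, with $p>1$. This holds with $p=4$ for equally spaced cubic splines, whose positive eigenvalues are bounded above and below by constant multiples of $i^4$ after a common rescaling [Utreras (1983)].

Let $j$ be the number of $a_i\ge\frac12$. Then $V(t)\ge j/4$, and $a_i\le k_{j+1}/k_i$ for $i>j$. Summing gives $t\le\kappa\{1+V(t)\}$, with $\kappa$ depending only on $c$ and $p$.

**C. Random curves.** By Jensen's inequality, (5.9) remains valid under any prior on $g$, provided we add the prior probability that (5.2) fails. Consider the GML prior $g_i\sim N(0,1/(\lambda_0i^4))$, with $\lambda_0$ fixed, and take $s=(1-\varepsilon)x$ as in Section 6. The squared bias at $s$ is a weighted sum of $\chi^2_1$ variables, with largest weight $O(x^{-4})$ and total weight $O(x^{-3})$. It exceeds $\varepsilon x/4$ with probability at most $e^{-cx^5}$. So the inequality $J(\tilde t)\le J(\hat t_\rho)$ also holds under the empirical Bayes model in which GML is maximum likelihood.

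**D. Using GML safely.** Theorem 1 allows any choice among the acceptable fits. For instance, one can maximize the GML likelihood over the acceptable set. The resulting criterion honors $\rho$ and agrees with GML whenever the GML fit is acceptable.

**E. Limitations.** Theorem 2 compares exponents. Its polynomial factors make it uninformative numerically at five degrees of freedom, and it does not concern gaps smaller than (5.3) allows. In particular it does not contradict the smaller variance of GML. The guarantee (3.1) must hold uniformly in the curve. The lower bound covers criteria that estimate $\sigma^2$, as long as they satisfy (3.1), but attainment has been proved only for known $\sigma^2$. Finally, our criteria select a single smoother. Averages of smoothers can have bounded excess risk [Bellec and Yang (2019)] and are outside the comparison.

**Summary.** For ordered smoothers satisfying (5.1), with normal errors of known variance, the main conclusions are these.

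1. Every tolerance $\rho$ is honored, up to a square-root term, by the smoothest fit whose $C_p$ value is at most $\min(C_p+\rho)$.
2. For gaps satisfying (5.3), this rule has the best undersmoothing exponent of all criteria honoring $\rho$, at every curve, in the sense of (5.9). The exponent is determined by the information distance (4.5).
3. The case $\rho=0$ is $C_p$. An exponentially lighter upper tail can be had only by weakening the risk guarantee.
4. In the cubic spline example, the exponent of GML is at least four times the best available at zero tolerance. Inflating the $C_p$ penalty gives a strictly smaller exponent than the same tolerance permits.
5. The optimality is one-sided. Against oversmoothing there need be no uniformly best criterion.

## REFERENCES

BAHADUR, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** 229–252.

BELLEC, P. C. and YANG, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

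BILLINGSLEY, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

BREIMAN, L., FRIEDMAN, J., OLSHEN, R. and STONE, C. (1984). *Classification and Regression Trees*. Wadsworth, Belmont, CA.

CSISZÁR, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. *Ann. Probab.* **12** 768–793.

EFRON, B. (2001). Selection criteria for scatterplot smoothers. *Ann. Statist.* **29** 470–504.

HURVICH, C., SIMONOFF, J. and TSAI, C.-L. (1998). Smoothing parameter selection in nonparametric regression using an improved Akaike information criterion. *J. Roy. Statist. Soc. Ser. B* **60** 271–293.

JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

KESTER, A. and KALLENBERG, W. (1986). Large deviations of estimators. *Ann. Statist.* **14** 648–664.

KIM, Y.-J. and GU, C. (2004). Smoothing spline Gaussian regression: more scalable computation via efficient approximation. *J. Roy. Statist. Soc. Ser. B* **66** 337–356.

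KNEIP, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

KOU, S. C. (2004). From finite sample to asymptotics: a geometric bridge for selection criteria in spline regression. *Ann. Statist.* **32** 2444–2468.

KOU, S. C. and EFRON, B. (2002). Smoothers and the $C_p$, generalized maximum likelihood, and extended exponential criteria: a geometric approach. *J. Amer. Statist. Assoc.* **97** 766–782.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LI, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14** 1101–1112.

LUKAS, M. A. (2006). Robust generalized cross-validation for choosing the regularization parameter. *Inverse Problems* **22** 1883–1902.

MALLOWS, C. (1973). Some comments on $C_p$. *Technometrics* **15** 661–675.

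UTRERAS, F. (1983). Natural spline functions, their associated eigenvalue problem. *Numer. Math.* **42** 107–117.

WAHBA, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.* **13** 1378–1402.

WAHBA, G. and WANG, Y. (1995). Behavior near zero of the distribution of GCV smoothing parameter estimates. *Statist. Probab. Lett.* **25** 105–111.

YANG, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92** 937–950.
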